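# A Cubic Growth Threshold for the Fletcher–Reeves Method with Unsafeguarded Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohn's step size rule backtracks from the unit step by quadratic interpolation, has no lower safeguard, and accepts any decrease. We determine how fast the objective may grow when this rule is used in the Fletcher–Reeves method. Let $w$ be positive and nondecreasing. Convergent iterates have a stationary limit for all $C^1$ functions bounded above by a multiple of $(1+\|x\|^2)w(\|x\|)$ if and only if $\int^\infty dt/w(t)=\infty$. The critical growth is thus cubic. If the rule is given an Armijo constant in $(0,1/2)$, the same test is necessary and sufficient for $\liminf\|\nabla f(x_i)\|=0$ on all such functions with locally Lipschitz gradients and bounded level sets. For the original rule and smooth functions of exact order $\|x\|^p$, $p\ge2$, the condition $x_{i+1}-x_i\to0$ guarantees this conclusion if and only if $2<p\le3$. In exact arithmetic the method converges to a nonstationary point on Rohn's own test problem.

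**Key words.** Unconstrained optimization, step size rule, Fletcher–Reeves method, growth condition, convergence

## 1. Introduction

We consider the problem

$$\text{minimize } f(x),\qquad x\in R^n,$$

with $f\in C^1$, and its solution by the method of Fletcher and Reeves (FR) [2]. We write $g_i=\nabla f(x_i)$ and use the Euclidean norm.

**FR algorithm.**

*Step 0.* Choose $x_0$ and put $i:=0$.

*Step 1.* Stop if $g_i=0$.

*Step 2.* Put $d_0=-g_0$, or $d_i=-g_i+(\|g_i\|^2/\|g_{i-1}\|^2)\,d_{i-1}$ if $i\ge1$.

*Step 3.* If $d_i^Tg_i<0$, compute $\alpha_i>0$ by a step size rule. Otherwise put $\alpha_i:=0$.

*Step 4.* Put $x_{i+1}:=x_i+\alpha_id_i$, increase $i$ by one and return to Step 1.

The null step in Step 3 is a convention which keeps the algorithm defined. It does not occur in any of our counterexamples. All statements below concern infinite runs.

Convergence of the method, in the sense that

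$$\liminf_{i\to\infty}\|g_i\|=0, \tag{1}$$

was proved by Zoutendijk [3] for exact line searches and by Al-Baali [4] for strong Wolfe searches. Extensions are due to Gilbert and Nocedal [5], Dai and Yuan [6] and Dai et al. [7]; see the survey [8], and [9] for recent rates. These results rest on a lower bound for the step which involves $f$ only near the initial level set. Backtracking by interpolation has such a bound when it is safeguarded, say by never shortening a trial step more than tenfold [10].

Rohn [1] proposed to backtrack by quadratic interpolation with no safeguard, and to accept the first decrease. For steepest descent he proved that all accumulation points are stationary if

$$x_{i+1}-x_i\to0. \tag{2}$$

For the FR method he had to assume that both $\{x_i\}$ and $\{d_i\}$ converge [1, Proposition 3.2].

In this paper we ask how much of this assumption is needed. The answer depends on the growth of $f$ at infinity. Say that $f$ has *exact order* $p$ if $f(x)/\|x\|^p$ lies between two positive constants outside a ball. For $C^\infty$ functions of exact order $p\ge2$, in all dimensions, our results give the following.

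| Acceptance test | Assumption on the run | (1) is guaranteed |
|---|---|---|
| Rohn's | $\{x_i\}$ converges | if and only if $p\le3$ |
| Rohn's | (2) holds | if and only if $2<p\le3$ |
| Rohn's | none | for no $p$ |
| Armijo's, constant in $(0,1/2)$ | none | if and only if $p\le3$ |

It is well known that unsafeguarded interpolation can give very short steps [10], and that accepting any decrease can make steepest descent oscillate [11]. We know of no earlier growth threshold of the above kind. The failure for $p>3$ also differs from the jamming described by Powell [12]. There the directions become nearly orthogonal to the gradient, whereas here they tend to the steepest descent direction.

Section 2 states the rule and bounds its steps. Section 3 contains the convergence theorems, with $p\le3$ replaced by an integral test. Section 4 shows that the test is sharp and treats the exceptional case $p=2$.

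## 2. The rule

We give the rule a parameter $c\in[0,1/2)$. Rohn's rule is the case $c=0$.

**Step Size Rule 2.1** (used when $d_i^Tg_i<0$).

*Step 3.1.* Start with $j=0$ and $\beta_0=1$.

*Step 3.2.* Evaluate $\gamma_j=f(x_i+\beta_jd_i)-f(x_i)-\beta_jd_i^Tg_i$. If $\gamma_j=0$, accept $\alpha_i:=\beta_j$.

*Step 3.3.* Otherwise put $\beta_{j+1}=-\beta_j^2d_i^Tg_i/(2\gamma_j)$. If $\beta_j/\beta_{j+1}<2(1-c)$, accept $\alpha_i:=\beta_j$. If not, increase $j$ by one and return to Step 3.2.

It is convenient to work with lengths. Put

$$u_i=d_i/\|d_i\|,\qquad \sigma_i=-g_i^Tu_i,\qquad t_i=\|x_{i+1}-x_i\|,$$

with $u_i=0$ if $d_i=0$. The first trial has length $\|d_i\|$. A trial of length $t$ is accepted if and only if

$$f(x_i+tu_i)-f(x_i)<-c\,\sigma_it. \tag{3}$$

For $c>0$ this is Armijo's test [13]. If the trial is rejected, the next one has length

$$\frac{\sigma_i}{q_i(t)},\qquad\text{where}\quad q_i(t)=\frac{2}{t^2}\bigl(f(x_i+tu_i)-f(x_i)+\sigma_it\bigr). \tag{4}$$

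This is at most $t/(2-2c)$. Since (3) holds for small $t>0$, the rule is finite.

We use the standard scaled form of Step 2. With $v_i=d_i/\|g_i\|^2$,

$$v_i=-\sum_{k=0}^{i}g_k/\|g_k\|^2. \tag{5}$$

Hence $R_i=\|v_i\|$ and $\rho_i=-g_i^Tv_i=R_i\sigma_i$ satisfy $\rho_0=1$ and

$$\rho_{i+1}=1-g_{i+1}^Tv_i,\qquad R_{i+1}^2=R_i^2+\frac{2\rho_{i+1}-1}{\|g_{i+1}\|^2}. \tag{6}$$

The origin of the exponent 3 is now easy to describe. While the iterates stay near a nonstationary point, (5) makes $\|d_i\|$ grow like $i$. For $f$ of exact order $p>2$, (4) then gives steps of order $i^{2-p}$. Their sum is finite exactly when $p>3$.

A *growth function* is a positive nondecreasing function $w$ on $[0,\infty)$. We say that $f$ has *growth at most* $w$ if

$$f(x)\le C(1+\|x\|^2)\,w(\|x\|)$$

for some $C>0$ and all $x$. The integral test is

$$\int_0^\infty\frac{dt}{w(t)}=\infty. \tag{7}$$

It holds for $w(t)=(1+t)\ln(2+t)$, and it fails for $w(t)=(1+t)\ln^2(2+t)$.

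**Proposition 2.1.** *Let $f\in C^1$ have growth at most $w$, and let $\|x_i\|\le b$ for all $i$. For each $\sigma>0$ there is an $a>0$ such that*

$$t_i\ge\min\{\|d_i\|,\ a/w(b+\|d_i\|)\}\qquad\text{whenever }\sigma_i\ge\sigma .$$

*Proof.* The gradient is uniformly continuous on bounded sets. So there is a $t_*>0$ such that $\|\nabla f(x)-g_i\|\le\sigma/2$ for all $i$ and $\|x-x_i\|\le t_*$. If $\sigma_i\ge\sigma$, every trial of length $t\le t_*$ decreases $f$ by at least $\sigma_it/2$ and is accepted.

Suppose that the first trial is rejected. Then the last rejected trial has a length $t\in(t_*,\|d_i\|]$. Since $f(x_i)$ and $\sigma_i$ are bounded, the growth bound gives $q_i(t)\le C'w(b+t)$, with $C'$ independent of $i$. The assertion follows from (4). ∎

In the opposite direction we have a criterion for the iterates to be trapped.

**Proposition 2.2.** *Let $f\in C^1$ and $G=\|g_0\|>0$. Let $U$ be the closed ball of radius $r$ about $x_0$, and $V$ the closed ball of radius $G/30$ about $-g_0$. Assume that $\|\nabla f(x)-g_0\|\le G/100$ on $U$. Assume also that positive numbers $\omega_1,\omega_2,\dots$ satisfy*

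$$f(x+kd)-f(x)\ge\omega_k\|kd\|^2\quad(x\in U,\ d\in V,\ k\ge1),\qquad G\sum_{k\ge1}\frac1{\omega_k}\le r. \tag{8}$$

*Then all $d_i$ are descent directions, and $\{x_i\}$ stays in $U$ and converges to a nonstationary point.*

*Proof.* We prove $t_i\le G/\omega_{i+1}$ by induction. If this holds for the earlier steps, then $x_0,\dots,x_i\in U$, and

$$\Bigl\|\frac{g_k}{\|g_k\|^2}-\frac{g_0}{G^2}\Bigr\|=\frac{\|g_k-g_0\|}{\|g_k\|\,G}\le\frac1{99\,G}\qquad(k\le i).$$

By (5),

$$\Bigl\|\frac{d_i}{i+1}+g_0\Bigr\|\le\Bigl(1.01^2-1+\frac{1.01^2}{99}\Bigr)G<\frac G{30},$$

so that $d_i/(i+1)\in V$. For $x\in U$ and $d\in V$ we have $|d^T\nabla f(x)+G^2|<G^2/20$. Hence $d_i$ is a descent direction. Moreover, a trial of length $t$ ending in $U$ decreases $f$ by at least $19\sigma_it/21$ and is accepted.

By (8), the first trial is rejected and $q_i(\|d_i\|)\ge2\omega_{i+1}$. The second trial therefore has length at most $G/\omega_{i+1}$. It ends in $U$ by (8), so it is accepted. This completes the induction.

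Thus $\sum t_i\le r$, and $U$ contains no stationary point. ∎

## 3. Convergence properties

We first remove the assumption on $\{d_i\}$ from Rohn's result.

**Theorem 3.1.** *Let $f\in C^1$ have growth at most $w$, where $w$ satisfies (7), and let $c\in[0,1/2)$. If $\{x_i\}$ converges, then its limit is stationary.*

*Proof.* Suppose that $g_i\to g_*\ne0$. By (5), $d_i/i\to-g_*$. Hence $u_i\to u_*=-g_*/\|g_*\|$ and $\sigma_i\to\|g_*\|$. By Proposition 2.1 there are positive constants $a$ and $C$ with $t_i\ge a/w(Ci)$ for large $i$. So $\sum t_i=\infty$ by (7). But $u_*^T(x_{i+1}-x_i)\ge t_i/2$ for large $i$, which contradicts the convergence of $\{x_i\}$. ∎

The next proposition reduces the other cases to Theorem 3.1. We write $s^+=\max\{s,0\}$.

**Proposition 3.1.** *Let $\nabla f$ be locally Lipschitz. If $\{x_i\}$ is bounded, $\varepsilon=\inf\|g_i\|>0$ and $\sum\sigma_i^+t_i<\infty$, then $\{x_i\}$ converges.*

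*Proof.* Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing the iterates. Put

$$\xi_i=(\sigma_i^+)^2,\qquad \hat\xi_i=\bigl((-g_{i+1}^Tu_i)^+\bigr)^2,\qquad h_i=(\rho_i^+)^2-\bigl((\rho_i-1)^+\bigr)^2 .$$

Convexity of $s\mapsto(s^+)^2$ gives

$$\xi_i-\hat\xi_i\le2L\sigma_i^+t_i. \tag{9}$$

We also have

$$R_{i+1}^2(\xi_{i+1}-\hat\xi_i)=h_{i+1}\Bigl(1-\frac{\hat\xi_i}{\|g_{i+1}\|^2}\Bigr),\qquad \xi_{i+1}\ge\hat\xi_i. \tag{10}$$

Indeed, if $\rho_{i+1}\le1$, then $\hat\xi_i=0$ and both sides of the equality are $(\rho_{i+1}^+)^2$. If $\rho_{i+1}>1$, the equality follows from (6), because $R_{i+1}^2\xi_{i+1}=\rho_{i+1}^2$ and $R_i^2\hat\xi_i=(\rho_{i+1}-1)^2$. In this case its right-hand side is nonnegative and $R_{i+1}>0$.

The sequence $\{\xi_i\}$ is bounded. By (9) and (10), it converges and

$$\sum_i(\xi_{i+1}-\hat\xi_i)<\infty. \tag{11}$$

If its limit is positive, then $\sum t_i<\infty$ and the assertion holds.

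Suppose that the limit is zero. Then $\hat\xi_i\to0$ as well. Since $h_i\ge(2\rho_i-1)^+$ and $h_0=1$, (6) gives $R_i^2\le\varepsilon^{-2}(h_0+\dots+h_i)$. Together with (10) and (11), this shows that

$$\sum_i\frac{h_i}{h_0+\dots+h_i}<\infty .$$

By the Abel–Dini theorem, this series diverges whenever $\sum h_i$ does. Hence $\sum h_i<\infty$, and so $\rho_i^+\to0$. By (6), $R_i^2$ then decreases by at least $1/(2\sup_k\|g_k\|^2)$ at every sufficiently late step, which is impossible. ∎

**Theorem 3.2.** *Let $\nabla f$ be locally Lipschitz and the level set $\{x: f(x)\le f(x_0)\}$ bounded. Let $f$ have growth at most $w$, where $w$ satisfies (7). If $c\in(0,1/2)$, then (1) holds.*

*Proof.* By (3), $\sum\sigma_i^+t_i\le(f(x_0)-\min f)/c$. If (1) failed, $\{x_i\}$ would converge by Proposition 3.1. Its limit would be nonstationary, contrary to Theorem 3.1. ∎

For Rohn's own rule, superquadratic growth supplies the sufficient decrease which the acceptance test does not demand.

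**Theorem 3.3.** *Let $\nabla f$ be locally Lipschitz, and let $f(x)/\|x\|^2\to\infty$ as $\|x\|\to\infty$. Let $f$ have growth at most $w$, where $w$ satisfies (7). If $c=0$ and (2) holds, then (1) holds.*

*Proof.* The iterates are bounded. Suppose that $\inf\|g_i\|>0$.

We first show that $\|d_i\|\to\infty$. Otherwise $(x_i,v_i)\to(x_*,v_*)$ along a subsequence $K$, with $g_*=\nabla f(x_*)\ne0$. By (2) and (5), for each fixed $N$,

$$x_{i+N}\to x_*,\qquad v_{i+N}\to v_*-Ng_*/\|g_*\|^2\qquad(i\in K).$$

Choose $N>g_*^Tv_*$. Then $\sigma_{i+N}$ and $\|d_{i+N}\|$ have finite positive limits along $K$. By Proposition 2.1, $t_{i+N}$ is bounded away from zero along $K$, contrary to (2).

Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing all points within distance 1 of the iterates. Consider the large indices $i$ with $\sigma_i>0$. Superquadratic growth shows that the first trial is rejected and that $q_i(\|d_i\|)\to\infty$. By (4), the second trial has a length $t\le\min\{1,\sigma_i/L\}$. It therefore decreases $f$ by at least $\sigma_it/2$ and is accepted.

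Consequently $\sum\sigma_i^+t_i<\infty$. Proposition 3.1 and Theorem 3.1 now give a contradiction. ∎

**Comment.** Suppose that the length of the first trial is capped by a constant $B$. Then $\|d_i\|$ can be replaced by $\min\{\|d_i\|,B\}$ in Proposition 2.1. Every continuous function has growth at most some $w$, so Theorems 3.1 and 3.2 then hold without a growth condition.

## 4. Nonconvergence

When (7) fails, convergence to nonstationary points occurs on whole regions of starting points.

**Theorem 4.1.** *Let $c\in[0,1/2)$.*

*(a) Let $f\in C^1$ satisfy $f(x)\ge\|x\|^2w(\|x\|)$ outside a ball, where the growth function $w$ violates (7). Let $S$ be a compact set containing no stationary point. For all sufficiently large $\lambda$, the algorithm applied to $\lambda f$ converges to a nonstationary point from every $x_0\in S$.*

*(b) Let $f$ be a polynomial of degree $p\ge4$ whose leading form is positive away from the origin. Then the algorithm converges to a nonstationary point from every $x_0$ of sufficiently large norm.*

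*Proof.* We verify the assumptions of Proposition 2.2.

(a) Choose $r>0$ such that $\|\nabla f(x)-\nabla f(x_0)\|\le\|\nabla f(x_0)\|/100$ for $x_0\in S$ and $\|x-x_0\|\le r$. This condition is unaffected by the factor $\lambda$. For $\lambda f$ we have $G=\lambda\|\nabla f(x_0)\|$, which tends to infinity uniformly on $S$.

For large $\lambda$ and all $x\in U$, $d\in V$, $k\ge1$, we have $\|x+kd\|\ge kG/2$ and

$$\lambda f(x+kd)-\lambda f(x)\ge\frac\lambda8k^2G^2\,w(kG/2)\ge\frac{\lambda}{32}\,w(kG/2)\,\|kd\|^2 .$$

Take $\omega_k=\lambda w(kG/2)/32$. Then

$$G\sum_k\frac1{\omega_k}=32\,\|\nabla f(x_0)\|\sum_k\frac1{w(kG/2)} .$$

Since $\sum1/w(k)<\infty$, this tends to zero uniformly on $S$, and (8) follows.

(b) Take $r=1$. By Euler's identity, $G$ is at least a positive multiple of $\|x_0\|^{p-1}$ for large $\|x_0\|$. The Hessian is $O(\|x_0\|^{p-2})$ on $U$, so the assumption on the gradient holds.

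Furthermore, $\|x+kd\|\ge kG/2$ and $f(x)=o(G^p)$ for $x\in U$, $d\in V$. We may therefore take $\omega_k=a(kG)^{p-2}$ with a constant $a>0$. Then $G\sum1/\omega_k=O(G^{3-p})$ tends to zero. ∎

**Corollary 4.1.** *Let the growth function $w$ violate (7), and let $c\in[0,1/2)$. In every dimension there is a strongly convex $f\in C^\infty$ of growth at most $w$ for which the algorithm converges to nonstationary points from an open set of starting points. For $w(t)=(1+t)^{p-2}$, $p>3$, this function has exact order $p$.*

*Proof.* Average $w((t-s)^+)$ against a smooth probability density supported in $1\le s\le2$. This gives a smooth nondecreasing function $\tilde w$, constant on $[0,1]$, with $w((t-2)^+)\le\tilde w(t)\le w(t)$.

Define $H$ by $H''=\tilde w$ and $H(0)=H'(0)=0$. Then $H(\|x\|)$ is smooth and strongly convex, and

$$\tfrac18t^2w(t/4)\le H(t)\le\tfrac12t^2w(t)\qquad(t\ge8).$$

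The growth function $w(t/4)/8$ violates (7). So Theorem 4.1(a) applies to $H(\|x\|)$, with $S$ a closed ball not containing the origin. ∎

Thus (7) cannot be weakened in any of Theorems 3.1–3.3.

We next show that superquadratic growth cannot be replaced by quadratic growth in Theorem 3.3. In the construction the iterates move along a level curve by chords which barely decrease $f$. An asymmetry of the curve makes $R_i$ grow, as in Fermi acceleration for billiards, and so the chords shrink. The function obtained is not claimed to be convex.

**Theorem 4.2.** *Let $c=0$. There are a function $f\in C^\infty(R^2)$ of exact order 2 and a starting point for which all $d_i$ are descent directions, (2) holds, and $\inf\|g_i\|>0$.*

*Proof.* We construct (a) a function $\varphi$ near a closed curve, (b) an FR sequence for $\varphi$ with suitable steps, and (c) an extension for which the rule selects these steps.

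(a) Let $\Gamma$ be a noncircular ellipse, oriented counterclockwise, with curvature $\kappa$ and outer unit normal $N$. In this part a prime denotes differentiation by arc length. Take $\varepsilon>0$ with $\varepsilon(\ln\kappa)'<1$. On a thin tubular neighbourhood $W$ of $\Gamma$ put

$$\varphi(y+sN(y))=1+s\bigl(1-\varepsilon(\ln\kappa)'(y)\bigr)^{-1/2},\qquad y\in\Gamma .$$

Write $g=\nabla\varphi$, and let $T$ be $g/\|g\|$ turned counterclockwise through a right angle. Define

$$m=D^2\varphi[T,T],\qquad\tau=D^3\varphi[T,T,T],\qquad\psi=-\frac{\tau}{12m^2},\qquad\chi=\frac{2m\psi}{\|g\|^2}.$$

On $\Gamma$ we have $g=\|g\|N$, $T'=-\kappa N$ and $N'=\kappa T$. Therefore $m=\kappa\|g\|>0$ and $m'=\tau-2\kappa\|g\|'$. It follows that $\tau/m=(\ln\kappa)'+3(\ln\|g\|)'$. Since $\|g\|^{-2}=1-\varepsilon(\ln\kappa)'$, we obtain

$$\oint_\Gamma\chi\,ds=-\frac16\oint_\Gamma\frac{(\ln\kappa)'}{\|g\|^2}\,ds=\frac\varepsilon6\oint_\Gamma\bigl((\ln\kappa)'\bigr)^2ds>0 .$$

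Hence there is a smooth function $P$ on $\Gamma$ for which $\chi-P'$ is a positive constant. Extend $P$ smoothly, and shrink $W$ so that $\varphi$, $m$, $\|g\|$ and $\chi-T^T\nabla P$ have a positive lower bound on $W$. Fix $\eta>0$ such that $A=\{x\in W:|\varphi(x)-1|\le\eta\}$ is compact.

(b) Let $M$ be a large constant. We construct $(x_i,v_i)$ for $i\ge1$, with $g_i=g(x_i)$ and $v_{i+1}=v_i-g_{i+1}/\|g_{i+1}\|^2$, such that

$$x_i\in A,\qquad R_i\ge M^2,\qquad v_i^TT(x_i)>0, \tag{12}$$

$$\rho_i=\frac12+\frac{\psi(x_i)}{R_i}+\frac{e_i}{R_i^2},\qquad\text{where } M/2\le e_i\le2M. \tag{13}$$

Start with $x_1\in\Gamma$ and a vector $v_1$ satisfying these conditions, with $R_1$ large compared with $M$.

Assume (12) and (13) at the index $i$. Write $R=R_i$, and evaluate $m,\tau,\psi,\chi,T$ at $x_i$. The constants in the $O$-terms below do not depend on $i$, $M$ or $R_1$.

We have $0<\rho_i<1$, so $u_i=T+O(1/R)$. For $t=O(1/R)$, the function $\phi(t)=\varphi(x_i+tu_i)$ therefore satisfies

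$$\phi''(t)=m+O(1/R),\qquad\phi'''(t)=\tau+O(1/R).$$

We choose $x_{i+1}=x_i+t_iu_i$ so that

$$\rho_{i+1}=\frac12+\frac\psi R+\frac M{R^2}. \tag{14}$$

By (6), this means $\phi'(t_i)=(1-\rho_{i+1})/R$, while $\phi'(0)=-\rho_i/R$. The required increase of $\phi'$ is $1/R+(e_i-M)/R^3$. Hence such a step exists, and

$$t_i=\frac1{mR}+O(R^{-2}). \tag{15}$$

The trapezoidal rule for $\phi'$ gives, for some $\theta\in(0,t_i)$,

$$\phi(t_i)-\phi(0)=\frac{t_i}2\Bigl(\frac{1-\rho_i-\rho_{i+1}}R-\frac{t_i^2}6\phi'''(\theta)\Bigr)=-\frac{t_i}{2R^3}\bigl(e_i+M+O(1)\bigr).$$

Here the terms of order $R^{-2}$ in the bracket cancel by the definition of $\psi$. For large $M$ we conclude that

$$0<\varphi(x_i)-\varphi(x_{i+1})=O(MR^{-4}). \tag{16}$$

Next, (6), (14) and (15) give

$$R_{i+1}^2-R^2=\frac{2\psi}{R\|g_i\|^2}+O(MR^{-2})=\chi t_i+O(MR^{-2}). \tag{17}$$

In particular $R_{i+1}=R+O(R^{-2})$. Comparing (14) with (13), and using $t_i=O(1/R)$, we get $e_{i+1}=M+O(1)$. So (13) holds at $i+1$ for large $M$. The last condition in (12) also persists, since $u_i$ and $T$ change by $O(1/R)$.

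Put $Q_i=R_i^2-P(x_i)$. By (15), (17) and $R\ge M^2$, for large $M$,

$$Q_{i+1}-Q_i=(\chi-T^T\nabla P)\,t_i+O(MR^{-2})\ge a/R,$$

where $a>0$ does not depend on $i$ or $R_1$. Now fix $M$.

Since $P$ is bounded and $Q_i$ increases, $R_{i+1}\ge M^2$ if $R_1$ was chosen large enough. Also $Q_i/2\le R_i^2\le2Q_i$, and so

$$Q_{i+1}^{3/2}\ge Q_i^{3/2}+a. \tag{18}$$

By (16) and (18), the total decrease of $\varphi$ up to any stage is

$$O\Bigl(M\sum_{k\ge0}(Q_1^{3/2}+ak)^{-4/3}\Bigr)=O(M/R_1).$$

This is less than $\eta$ for large $R_1$. Hence $x_{i+1}\in A$, and the induction is complete. By (18) and (15), $R_i\to\infty$ and $t_i\to0$.

It remains to supply the initial step. Put

$$v_0=v_1+g_1/\|g_1\|^2,\qquad g_0=-v_0/\|v_0\|^2,\qquad x_0=x_1-t_0v_0/\|v_0\|,$$

with $t_0>0$ so large that $x_0$ lies outside the closure of $W$. Then (5) holds for all $i\ge0$.

Extend $\varphi$ from a neighbourhood of $A$ to a positive $C^\infty$ function on $R^2$ with $\varphi(x_0)=2$ and $\nabla\varphi(x_0)=g_0$. Make it equal to $\|x\|^2$ outside a closed ball $B$ which contains $A$ and $x_0$. We have obtained an FR sequence for $\varphi$, with descent directions $d_i=\|g_i\|^2v_i$ and strictly decreasing function values.

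(c) For $\lambda\varphi$ the FR directions along this sequence are $\lambda d_i$. The first trial points are $z_i=x_i+\lambda d_i$, at distances $\ell_i=\lambda\|d_i\|\to\infty$ from $x_i$.

For large $\lambda$, all $z_i$ lie outside $B$ and $\ell_i>4t_i$. The points $x_i$ are distinct, so each equation $z_i=z_k$ with $i\ne k$ holds for at most one $\lambda$. We may thus fix a large $\lambda$ for which the $z_i$ are distinct. Put

$$\Phi_i=\varphi(x_i)+\sigma_i\ell_i\Bigl(\frac{\ell_i}{2t_i}-1\Bigr)>\varphi(x_i),$$

where $\sigma_i$ refers to $\varphi$. By (13) and (15), $\sigma_i/t_i$ lies between positive constants. Hence so does $\Phi_i/\|z_i\|^2$.

Choose smooth functions $0\le b_i\le1$ with $b_i(z_i)=1$, whose supports are disjoint, locally finite and outside $B$. Define

$$f(x)=\lambda\varphi(x)\exp\Bigl(\sum_ib_i(x)\ln\frac{\Phi_i}{\|z_i\|^2}\Bigr).$$

Then $f$ is smooth and of exact order 2. It equals $\lambda\varphi$ near $B$, and $f(z_i)=\lambda\Phi_i$.

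At each iteration the first trial is therefore rejected. By (4), the second trial has length exactly $t_i$, and it is accepted because $f$ decreases. So the algorithm generates our sequence. Its steps tend to zero, and its gradients are bounded away from zero. ∎

Finally, (2) cannot be dropped when $c=0$. The following is an FR version of the familiar oscillation for steepest descent [11].

**Proposition 4.1.** *Let $c=0$ and $p\ge2$. There are a strongly convex $f\in C^\infty(R)$ of exact order $p$ and a starting point for which $\alpha_i=1$ for all $i$ and $|g_i|\to4$.*

*Proof.* The function $D(z)=16(2-z)/(4-3z)^2$ has the positive Taylor coefficients $D_k=\frac12(k+3)(3/4)^{k-1}$. Put

$$X(z)=\sum_{k\ge0}\frac{D_kz^k}{1+2^{-k}} .$$

Then $X(0)=1$, $X'>0$ on $[0,1]$, and $X(z)+X(z/2)=D(z)$.

Define $f'$ on $[1,X(1)]$ by $f'(X(z))=16/(4-3z)$. Both $f'$ and $f''$ are positive there. So $f$ extends to an even, smooth, strongly convex function of exact order $p$.

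Let $x_i=(-1)^iX(2^{-i})$. From (5) we obtain $v_i=(-1)^{i+1}(2-2^{-i})/16$, whence

$$d_i=(-1)^{i+1}D(2^{-i})=x_{i+1}-x_i .$$

Since $|x_i|$ decreases to 1, every unit step is accepted and $|g_i|\to f'(1)=4$. ∎

This completes the table in Section 1.

**Example.** The test problem of [1], taken from Polak [14], is

$$f(x)=\exp(x_{(1)}^2+5x_{(2)}^2)+x_{(1)}^2+80x_{(2)}^2,\qquad x_0=(1.32,-0.07)^T,$$

where $x_{(1)},x_{(2)}$ denote the coordinates. Here $g_0\approx(18.09,-15.30)^T$, $G\approx23.69$ and $f(x_0)<8$.

We apply Proposition 2.2 with $r=10^{-550}$, for which the assumption on the gradient clearly holds. For $x\in U$ and $d\in V$, the coordinates of $x+kd$ are at least $15.9k$ and $14.4k$ in absolute value, and $\|d\|<25$. Hence

$$f(x+kd)-f(x)\ge\exp(1289k^2).$$

We may take $\omega_k=\exp(1289k^2)/(625k^2)$, and then $G\sum1/\omega_k<10^{-555}$.

Thus, in exact arithmetic and for every $c\in[0,1/2)$, the FR iterates converge to a nonstationary point within $10^{-550}$ of $x_0$. The first trial value, about $e^{1440}$, exceeds the range of double precision. The successful FR run reported in [1] must therefore have departed in some way from the rule as printed.
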